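# The price of fast rates in Linearly Solvable Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neu and Gómez (2017) showed that relative-entropy control costs make polylogarithmic regret possible in online linearly solvable MDPs. We determine how far this effect reaches when the control cost has weight $1/\eta$. For every irreducible and aperiodic passive dynamics, the answer is governed by one number $\Gamma\ge0$, defined from the cycles of the transition graph. With $A=\eta e^{\Gamma\eta}$ and $\eta$ large, the minimax regret against the best steady state is of order $A\log(1+\sqrt T/A)$, up to a factor $1+\Gamma\eta$ and an additive constant. The optimal coefficient of $\log T$ is therefore either linear or exponential in $\eta$. For a lazy random walk, $\Gamma$ is the diameter of the graph minus one. We also settle the question, raised by Neu and Gómez, of whether the loss is exp-concave: it is if and only if the graph has no two disjoint cycles. A weaker form of exp-concavity is equivalent to $\Gamma=0$.

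## 1 Introduction

We consider online learning in the linearly solvable Markov decision processes (LMDPs) of Todorov (2006). A learner chooses the transition probabilities of a Markov chain. It pays a state cost that changes arbitrarily over time, plus the relative entropy between its choice and a fixed passive dynamics. In general MDPs with changing costs, the typical regret after $T$ rounds is of order $\sqrt T$ (Even-Dar et al., 2009; Dick et al., 2014). For LMDPs, Guan et al. (2014) proved a bound of order $T^{3/4+\epsilon}$, and Neu and Gómez (2017) obtained $\tau^3\log^2T$ by following the leader (FTL). Here $\tau$ is the worst mixing time of an optimal policy. They expected that both the rate and the constant could be improved, and they asked whether exp-concavity explains the fast rate. We know of no published lower bound for this problem.

The constant matters because fast rates come entirely from the control cost. Suppose this cost has weight $1/\eta$, which is the same, up to scale, as allowing state costs in $[0,\eta]$. In stochastic bandits and episodic MDPs with such a penalty, the logarithmic regret bounds are linear in $\eta$ (Zhao et al., 2025; Ji et al., 2026). Even a weight of order $T^{-1/4}$ then gives a rate better than $\sqrt T$.

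We show that in LMDPs this depends on the transition graph, and we find the dependence for every graph. Our main result is a lower bound, valid for all learners, with an almost matching upper bound. If a graph parameter $\Gamma$ vanishes, the optimal coefficient of $\log T$ is $\Theta(\eta)$. Otherwise it is $e^{\Gamma\eta}$ up to a factor of order $\eta$, and a weight of order $1/\log T$ can already force regret $T^{1/2-o(1)}$. This happens with three states and arbitrarily fast passive mixing. We characterize the graphs with $\Gamma=0$, and we answer the question about exp-concavity. We also give two examples on which FTL fails. One of them shows that the regret benchmark in the earlier analysis needs a correction.

The parameter $\Gamma$ is built from the *Peierls barrier* of ergodic optimization (Baraviera et al., 2013). For a fixed cost function, such barriers are known to govern Perron eigenvalues and eigenvectors as $\eta\to\infty$ (Akian et al., 1998; Chazottes et al., 2011; Leplaideur and Mengue, 2024), much as in double-well tunneling (Simon, 1984). We take this picture from that literature. The estimates we need are uniform over costs, or concern costs tuned to $\eta$, and we prove them directly.

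Section 2 reviews LMDPs and defines $\Gamma$. Section 3 describes the learning problem. Section 4 presents the algorithm and the results, which are proved in Section 5 and the appendices. Section 6 concludes.

**Notation.** The state space $\mathcal X$ has $n\ge2$ elements, and $\mathcal C=[0,1]^{\mathcal X}$. We write $\Delta(S)$ for the distributions on $S$, $D(\cdot\|\cdot)$ for relative entropy, $\|h\|_s=\max h-\min h$ for the span, and $r(\cdot)$ for the spectral radius. Cycles are simple and directed, loops count as cycles, and "disjoint" means vertex-disjoint. The letter $C$ denotes constants that depend only on the passive dynamics and may change between lines. The notation $O(\cdot)$ hides only absolute constants.

## 2 Background on linearly solvable MDPs

The passive dynamics is a transition kernel $P$. Its graph $G$ has edge set $E=\{(x,y):P(y|x)>0\}$. A *policy* is a kernel $Q$ supported on $E$. Given $\eta\ge1$ and a state cost $c$, using $Q$ in state $x$ costs
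$$c(x)+\tfrac1\eta D\big(Q(\cdot|x)\,\|\,P(\cdot|x)\big).$$
Neu and Gómez take $\eta=1$. We keep their first assumption throughout. We do not need their second, which asks that any two rows of $P$ be at $\ell_1$ distance less than $1$.

**Assumption 1.** There is an integer $H\ge1$ with $P^H(y|x)>0$ for all $x,y$.

We put $p^*=\min_{(x,y)\in E}P(y|x)$, $B=\log(1/p^*)$ and $L=n(1+B)$.

### 2.1 The Bellman equations

For $c\in\mathbb R^{\mathcal X}$, write the Perron root of the matrix $e^{-\eta c(x)}P(y|x)$ as $e^{-\eta\lambda(c)}$, and its right eigenvector as $e^{-\eta v_c}$. The optimal policy is
$$Q^*_c(y|x)=P(y|x)\exp\big(\eta[\lambda(c)-c(x)+v_c(x)-v_c(y)]\big).\tag{1}$$
If $c\in\mathcal C$, then $\lambda(c)\in[0,1]$. Since $Q_c^*\le1$, we have $v_c(x)-v_c(y)\le1+B$ on every edge. Hence
$$\|v_c\|_s\le(n-1)(1+B)\qquad\text{and}\qquad Q^*_c(y|x)\ge e^{-\eta L}\ \text{ on }E.\tag{2}$$

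### 2.2 The convex optimization view

We use the formulation of Neu and Gómez, extended to nonstationary measures. For a nonnegative measure $\omega$ on $E$, let $\mu_\omega$ and $\mu'_\omega$ be its first and second marginals. Let $Q_\omega(y|x)=\omega(x,y)/\mu_\omega(x)$, with $Q_\omega(\cdot|x)=P(\cdot|x)$ when $\mu_\omega(x)=0$. Define
$$\mathcal D(\omega\|Q)=\sum_{x,y}\omega(x,y)\log\frac{Q_\omega(y|x)}{Q(y|x)},\qquad f(\omega;c)=\langle\mu_\omega,c\rangle+\tfrac1\eta\mathcal D(\omega\|P).$$
By (1), every $\omega\in\Delta(E)$ satisfies
$$f(\omega;c)=\lambda(c)+\langle\mu_\omega-\mu'_\omega,v_c\rangle+\tfrac1\eta\mathcal D(\omega\|Q^*_c).\tag{3}$$
Let $\mathcal S=\{\pi\in\Delta(E):\mu_\pi=\mu'_\pi\}$ be the set of stationary transition measures. By (3), $\lambda(c)=\min_{\pi\in\mathcal S}f(\pi;c)$, so $\lambda$ is concave. The unique minimizer $\pi^*_c$ is the stationary transition measure of $Q^*_c$.

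If $\pi\in\mathcal S$ is positive on $E$, then $\nabla f(\pi;c)$ has entries $c(x)+\frac1\eta\log\frac{Q_\pi(y|x)}{P(y|x)}$, and
$$f(\omega;c)-f(\pi;c)=\langle\nabla f(\pi;c),\omega-\pi\rangle+\tfrac1\eta\mathcal D(\omega\|Q_\pi).\tag{4}$$
State costs see only the marginal of $\pi$. We therefore also consider the *reduced loss*
$$F(\mu;c)=\min\{f(\pi;c):\pi\in\mathcal S,\ \mu_\pi=\mu\},$$
a closed convex function on the polytope $\{\mu_\pi:\pi\in\mathcal S\}$.

### 2.3 The barrier of the transition graph

Let $\lambda_0(c)$ be the least mean cost of a cycle. Every $\pi\in\mathcal S$ is a mixture of uniform measures on cycles, so
$$\lambda_0(c)\le\lambda(c)\le\lambda_0(c)+B/\eta.\tag{5}$$
A cycle of mean cost $\lambda_0(c)$ is called *critical*, and so are its states. The *excess* of a walk $x_0,\dots,x_j$ is $\sum_{i<j}(c(x_i)-\lambda_0(c))$. Closed walks have nonnegative excess. Thus the least excess $d_c(x,y)$ of a walk from $x$ to $y$ is attained by a simple path. The *barrier* of $G$ is
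$$\Gamma=\max_{c\in\mathcal C}\ \max_{x,y\text{ critical for }c}\ \frac{d_c(x,y)+d_c(y,x)}2 .$$
The maximum is attained by compactness. It lies in $[0,n-1]$ and depends on $P$ only through $G$.

For example, suppose every state has a loop. The critical states are then the minimizers of $c$. For distinct critical $x,y$ we have $d_c(x,y)\le\operatorname{dist}(x,y)-1$, with equality when $c$ is $0$ at $x,y$ and $1$ elsewhere. For a lazy random walk on an undirected graph, this gives
$$\Gamma=\text{diameter}-1.$$
So $\Gamma=0$ for the complete graph and $\Gamma=2m-3$ for the $m\times m$ grid. The path on three states has $\Gamma=1$, even when all rows of $P$ are nearly concentrated on the middle state.

## 3 Online learning in linearly solvable MDPs

The environment fixes $c_1,\dots,c_T\in\mathcal C$ in advance. The learner knows $P$, $\eta$ and the law of $X_1$. In round $t$:

1. The learner chooses a policy $Q_t$, using the past costs, the states seen so far, and possibly randomization.
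2. The next state $X_{t+1}$ is drawn from $Q_t(\cdot|X_t)$.
3. The learner pays $\ell_t=c_t(X_t)+\frac1\eta D(Q_t(\cdot|X_t)\|P(\cdot|X_t))$ and observes $c_t$.

Let $\mathcal L_T(Q)$ be the expected total cost of always playing $Q$. The *steady-state regret* and the *trajectory regret* are
$$R_T=\mathbb E\sum_{t=1}^T\ell_t-\min_{\pi\in\mathcal S}\sum_{t=1}^Tf(\pi;c_t),\qquad R'_T=\mathbb E\sum_{t=1}^T\ell_t-\min_Q\mathcal L_T(Q).$$
We write $R_T^*$ for the minimax value of $R_T$.

Our lower bounds hold for both notions, and our upper bounds are for $R_T$. A bound on $R_T$ extends to the comparators of Guan et al. (2014), which contract total variation by a factor $\rho<1$. Indeed, their cost in round $t$ is within $(1+B)\rho^{t-1}$ of its steady-state value.

Neu and Gómez state their theorem for $R'_T$, but their argument concerns $R_T$. The step between the two, at the start of their Section 5.2, applies the mixing time of optimal policies to the best policy in hindsight. That policy need not mix, as the following example shows. Recall that FTL plays $Q^*_{\bar c_t}$, where $\bar c_t$ is the average of $c_1,\dots,c_{t-1}$.

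**Example A.** Let $\eta=1$, $\mathcal X=\{0,1\}$, $P(1-x|x)=0.7$ and $X_1=1$. Both of their assumptions hold. Let $c_t(x)$ be $0$ if $x\equiv t\pmod 2$ and $1$ otherwise. The policy that always changes state pays $\log(10/7)<0.36$ per round. Since $\bar c_t\to1/2$, the policies of FTL converge to $P$, its state becomes uniform, and its cost per round tends to $1/2$. Thus $R'_T\ge0.14\,T$ for large $T$.

## 4 Algorithm and main results

Even for the steady-state regret, FTL can have the wrong dependence on $\eta$.

**Example B.** Let $P(0|0)=0.6$, $P(1|0)=0.4$, $P(0|1)=1$ and $X_1=1$. The two cycles meet, so $\Gamma=0$. Let $c_t(1)=0$, and let $c_t(0)$ be $1$ for even $t$ and $1/2$ for odd $t$. The cycle of length two gives $\lambda(\bar c_t)\le\bar c_t(0)/2+\log(2.5)/(2\eta)$. By (1), FTL has $Q_t(0|0)\le e^{-\eta/4}$ for $t\ge2$.

Take $\eta\ge12$ and an even $T\le e^{\eta/4}/10$. With probability at least $0.95$, FTL is in state $0$ in every even round. It therefore pays at least $0.475\,T$, while the benchmark is at most $(3/8+0.46/\eta)T$. So $R_T\ge T/20$ for exponentially long horizons.

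The trouble is that the law of the state stays far from the stationary distribution of the current policy. Our algorithm steers this law explicitly. Its targets lie in the polytope
$$\Pi=\{\pi\in\mathcal S:\pi(x,y)\ge e^{-\eta L}\mu_\pi(x)\text{ for all }(x,y)\in E\}.$$
By (2), $\Pi$ contains $\pi_c^*$ for every $c\in\mathcal C$. Its elements are positive on $E$, and $\|\nabla f(\pi;c)\|_\infty\le L$ on $\Pi\times\mathcal C$.

> **Algorithm 1: Steering toward the leader**
>
> **Input:** a parameter $a\ge1$. Set $T_0=\lceil a^2\rceil$ and pick any $\pi_1\in\Pi$.
>
> **Targets.** For $t<T_0$, let $\pi_{t+1}$ be the Euclidean projection of $\pi_t-\nabla f(\pi_t;c_t)/(nL\sqrt t)$ onto $\Pi$. For $t\ge T_0$, let $\pi_{t+1}=\pi^*_{\bar c_{t+1}}$.
>
> **Steering.** In rounds $s=1,H+1,2H+1,\dots$, let $p$ be the law of $X_s$ and let $\mu=\mu_{\pi_s}$.
> 1. Take the law of a walk $(x_0,\dots,x_H)$ with $x_0\sim\mu$ and kernel $Q_{\pi_s}$. Multiply it by $\min\{1,p(x_0)/\mu(x_0)\}$.
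> 2. Its first and last marginals are now $p-q$ and $\mu-q'$, where $q,q'\ge0$ both have mass $\varepsilon=\|p-\mu\|_1/2$. If $\varepsilon>0$, then for each pair $x,y$ add mass $q(x)q'(y)/\varepsilon$ to one walk of length $H$ from $x$ to $y$.
> 3. For $0\le i<H$, let $\omega_{s+i}$ be the resulting law of $(x_i,x_{i+1})$. Play $Q_{\omega_{s+i}}$ in round $s+i$.

By induction, $(X_t,X_{t+1})$ has law $\omega_t$. In particular $X_{s+H}$ has law $\mu_{\pi_s}$, so the learner always knows $p$. We can now state the main result.

**Theorem 1.** *Let $A=\eta e^{\Gamma\eta}$. There is a constant $C$, depending only on $P$, such that the following hold for every $T\ge1$ and every initial law.*

*(a) If $\eta\ge C$, then for every learner the worst-case values of $R_T$ and $R'_T$ are both at least*
$$\frac{A}{C(1+\Gamma\eta)}\log\Big(1+\frac{\sqrt T}{A}\Big)-C.$$

*(b) For every $\eta\ge1$, Algorithm 1, with $a$ a suitable constant multiple of $A$, guarantees*
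$$R_T\le CA\log\Big(1+\frac{\sqrt T}{A}\Big).$$

Two consequences follow by substitution.

**Corollary 2.** *For large $\eta$, all limit points of $R_T^*/\log T$ lie in $[\eta/C,\,C\eta]$ if $\Gamma=0$, and in $[e^{\Gamma\eta}/C,\,C\eta e^{\Gamma\eta}]$ if $\Gamma>0$. If instead $\eta=s\log T$ for a fixed $s>0$, then*
$$R_T^*=T^{\min\{s\Gamma,\,1/2\}+o(1)}.$$

The next theorem identifies the linear case. Two disjoint cycles *can be spliced* if the set of their states can be partitioned into cycles of $G$, at least one of which meets both. A function $g$ is *exp-concave* if $e^{-\beta g}$ is concave for some $\beta>0$.

**Theorem 3.** *For any $\eta\ge1$, the following are equivalent:*

1. *$\Gamma=0$.*
2. *Any two disjoint cycles of $G$ can be spliced.*
3. *$F(\cdot;c)$ is exp-concave for every $c\in\mathcal C$.*

The question of Neu and Gómez concerns $f$ itself. Its answer is a stricter condition. This condition also decides, already at $\eta=1$, whether the coefficient of $\log T$ can depend only logarithmically on $p^*$.

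**Theorem 4.** *(a) Suppose $G$ has no two disjoint cycles. Then $f(\cdot;c)$ is exp-concave on $\mathcal S$ for all $c\in\mathcal C$, and Algorithm 1 with $a=2n\eta$ guarantees*
$$R_T=O\big(n^3H(1+B)\,\eta\log(1+T)\big).$$

*(b) Suppose $G$ has two disjoint cycles. Then $f(\cdot;c)$ fails to be exp-concave for almost every $c$. Moreover, for $\eta=1$ and every small enough $p$, there is a passive dynamics with graph $G$ and $p^*=p$ on which every learner has worst-case $R_T$ and $R'_T$ at least*
$$\frac{\log(1+p\sqrt T)}{2^{16}\,np}-3n\Big(1+\log\frac1p\Big).$$

The condition in (a) says that every policy has a single recurrent class. Such graphs are called intercyclic, and their structure was described by McCuaig (1993).

## 5 Analysis

This section proves the regret bounds. Theorem 3 and the claims about exp-concavity are proved in Appendix A. We begin with four technical lemmas, whose proofs are in Appendix B.

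In place of the mixing time, we use the following quantity, which can be small even for nearly periodic policies:
$$K(Q)=\sup\{\|h\|_s:\|h-Qh\|_\infty\le1\},\qquad K=\max\Big\{1,\ \sup_{c\in\mathcal C}K(Q^*_c)\Big\}.$$

**Lemma 5.** *(a) If $G$ has no two disjoint cycles, then $K(Q)\le2n$ for every policy $Q$. (b) In general, $K\le Ce^{\Gamma\eta}$ for all $\eta\ge1$.*

This quantity controls how fast the leader moves.

**Lemma 6.** *For $c,c'\in\mathcal C$, we have $\|\pi^*_c-\pi^*_{c'}\|_1\le3\eta K\|c-c'\|_\infty$.*

Although $f$ is not Lipschitz, a one-sided bound holds at points of $\Pi$.

**Lemma 7.** *For $\pi\in\Pi$, $\omega\in\Delta(E)$ and $c\in\mathcal C$, we have $f(\omega;c)-f(\pi;c)\le2L\|\omega-\pi\|_1$.*

The lower bounds come from short segments along which the slope of $\lambda$ changes sharply. Given $c^\circ,g_0,g_1\in\mathcal C$ and $\alpha\in(0,1]$, put
$$g_\theta=(1-\theta)g_0+\theta g_1,\qquad c^\theta=(1-\alpha)c^\circ+\alpha g_\theta,\qquad\varphi(\theta)=\lambda(c^\theta),$$
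and let $J(\theta,w)=2\varphi(\theta)-\varphi(\theta-w)-\varphi(\theta+w)$. We say that there is an *$(\alpha,\delta,w)$-kink* if $0<w\le1/24$ and $J(\theta_0,w)\ge\delta w$ for some such family and some $\theta_0\in[3/8,5/8]$.

**Lemma 8.** *(a) For all large $\eta$, there is a $(1,\frac1{2n},\frac{4L}\eta)$-kink.*

*(b) If $\Gamma>0$, there are constants $k,C_1\ge1$, depending only on $P$, such that for all large $\eta$ there is a $(\frac k\eta,\frac k{2\eta},C_1e^{-\Gamma\eta})$-kink.*

*(c) If $G$ has two disjoint cycles and $p$ is small enough, some passive dynamics with graph $G$ and $p^*=p$ has a $(1,1,4np)$-kink at $\eta=1$.*

### 5.1 From kinks to regret

We sum two-point testing bounds over dyadic time scales, an idea familiar from strongly convex optimization (Hazan and Kale, 2014). Identity (3) lets us apply it to learners that never approach a steady state.

**Lemma 9.** *Let $C_0=2^{14}$. Suppose there is an $(\alpha,\delta,w)$-kink with $\delta/(\alpha w)\ge C_0L$. Then, for every learner and every $T$, the worst-case values of $R_T$ and $R'_T$ are at least*
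$$\frac{\delta}{C_0\alpha w}\log\big(1+w\sqrt{\alpha T}\big)-3L.$$

**Proof.** Given $\theta$, draw the costs independently, equal to $c^\circ$, $g_0$, $g_1$ with probabilities $1-\alpha$, $\alpha(1-\theta)$, $\alpha\theta$. Their mean is $c^\theta$. The comparators $\pi^*_{c^\theta}$ and $Q^*_{c^\theta}$ show, by (2) and (3), that both benchmarks have expectation at most $T\varphi(\theta)+L$. So it suffices to prove the claimed bound, with $2L$ in place of $3L$, for
$$\mathcal E(\theta)=\mathbb E_\theta\sum_{t=1}^T\ell_t-T\varphi(\theta)$$
at some $\theta$.

The function $\varphi$ is smooth and concave, and $J(\theta,\epsilon)=\int(\epsilon-|\theta-s|)_+|\varphi''(s)|\,ds$. The kink therefore gives
$$\int_{\theta_0-w}^{\theta_0+w}|\varphi''|\ge\delta.\tag{6}$$
We use only (6), which remains true when $w$ is increased. Since $|\varphi'|\le\alpha$, it also gives $\delta\le2\alpha$.

*One interval of rounds.* Fix a cost sequence $\mathbf c$ and run the learner on it. For an interval $I$, define
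$$Y_I(\theta;\mathbf c)=L+\mathbb E\sum_{t\in I}\Big[c^\theta(X_t)+\tfrac1\eta D\big(Q_t(\cdot|X_t)\|P(\cdot|X_t)\big)-\varphi(\theta)\Big].$$
Apply (3), with cost $c^\theta$, to the conditional law of each transition. The value terms telescope, so $Y_I\ge0$ by (2). Apart from the term $-|I|\varphi(\theta)$, the function $Y_I$ is affine in $\theta$. Hence
$$Y_I(\theta-\epsilon;\mathbf c)+Y_I(\theta+\epsilon;\mathbf c)=2Y_I(\theta;\mathbf c)+|I|J(\theta,\epsilon)\ge|I|J(\theta,\epsilon).\tag{7}$$
Let $y_I(\theta)=\mathbb E_\theta Y_I(\theta;\mathbf c)\ge0$. Since $c_t$ is independent of $X_t$ given $\theta$, every partition of the rounds into intervals satisfies
$$\mathcal E(\theta)=\sum_I\big(y_I(\theta)-L\big).\tag{8}$$

Now let $I=(m/2,m]$ for an integer $m\ge1/(64\alpha w^2)$, and let $\epsilon=1/(8\sqrt{\alpha m})\le w$. If $|\theta-\theta_0|\le2w$, then $\theta\pm\epsilon\in[1/4,3/4]$. The relative entropy between the two corresponding laws of $(c_1,\dots,c_m)$ is at most $m\alpha(2\epsilon)^2/(3/16)=1/3$. By Pinsker's inequality, their total variation distance is less than $1/2$. So (7) gives
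$$y_I(\theta-\epsilon)+y_I(\theta+\epsilon)\ge\tfrac m4J(\theta,\epsilon).$$
By (6), the integral of $J(\theta,\epsilon)$ over $|\theta-\theta_0|\le2w$ is at least $\epsilon^2\delta$. Consequently
$$\frac1{6w}\int_{\theta_0-3w}^{\theta_0+3w}y_I\ \ge\ \frac{m\epsilon^2\delta}{48w}=\frac{\delta}{3072\,\alpha w}.\tag{9}$$

*Summing over intervals.* Put $u=w\sqrt{\alpha T}$. There are three cases.

If $u\ge1$, let $N=\lceil\log(1+u)\rceil$ and use the intervals with $m=\lfloor T/2^j\rfloor$ for $0\le j<N$. They are long enough because $2^{N-1}\le1+u\le2u^2$. The earlier rounds form one more interval. By (8) and (9), the average of $\mathcal E$ is at least
$$N\Big(\frac{\delta}{3072\,\alpha w}-2L\Big)\ge\frac{N\delta}{C_0\alpha w}.$$

If $u<1$ and $\alpha T\ge24^2$, apply (9) with $m=T$ and with $w$ increased to $1/\sqrt{\alpha T}$. In terms of the original $w$, the average of $\mathcal E$ is at least $\delta u/(3072\,\alpha w)-2L$.

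If $\alpha T<24^2$, the main term of the claim is at most $24\delta/(C_0\alpha)\le L$. The bound $\mathcal E\ge-L$ from (8) then suffices. ∎

**Proof of the lower bounds.** The condition $\delta/(\alpha w)\ge C_0L$ holds in Lemma 8(a) and (b) for large $\eta$, and in (c) for small $p$. If $\Gamma=0$, then $A=\eta$, and part (a) gives Theorem 1(a). If $\Gamma>0$, part (b) gives the bound
$$\frac{e^{\Gamma\eta}}{2C_0C_1}\log\Big(1+C_1e^{-\Gamma\eta}\sqrt{kT/\eta}\Big)-3L.$$
This implies Theorem 1(a), since $e^{-\Gamma\eta}/\sqrt\eta\ge1/A$ and $e^{\Gamma\eta}\ge\Gamma A/(1+\Gamma\eta)$. Part (c) gives the regret bound in Theorem 4(b). ∎

### 5.2 Regret in the idealized problem

For the upper bounds we follow Even-Dar et al. (2009) and Neu and Gómez, and first study the targets alone. Define
$$\overline R_T=\sum_{t=1}^Tf(\pi_t;c_t)-T\lambda(\bar c_{T+1}),\qquad V_T=\sum_{t=1}^T\|\pi_{t+1}-\pi_t\|_1,\qquad\Phi=a\log\Big(1+\frac{\sqrt T}a\Big).$$
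Since $f$ is affine in $c$, the quantity $T\lambda(\bar c_{T+1})$ is the benchmark in $R_T$.

**Lemma 10.** *If $a\ge\eta K$, then $1+V_T=O(n\Phi)$ and $\overline R_T\le O(nL\Phi)$.*

**Proof.** Let $T_1=\min\{T,T_0\}$. The $t$-th term of $V_T$ is at most $n/\sqrt t$ for $t<T_0$, and at most $2$ for $t=T_0$. For $t>T_0$ it is at most $3a/t$, by Lemma 6 and $\|\bar c_{t+1}-\bar c_t\|_\infty\le1/t$. Thus
$$1+V_T\le3+2n\sqrt{T_1}+3a\log(T/T_1)=O(n\Phi).$$

Projected gradient descent with decreasing steps $\gamma_t$, on a convex set of diameter $d$ and with gradient norms at most $g$, has regret at most $d^2/(2\gamma_m)+\frac{g^2}2\sum_{t\le m}\gamma_t$ after $m$ rounds (Zinkevich, 2003). Here $d\le\sqrt2$ and $g\le nL$, so
$$\sum_{t\le T_1}f(\pi_t;c_t)\le T_1\lambda(\bar c_{T_1+1})+2nL\sqrt{T_1}.$$
For $t>T_0$, the usual be-the-leader argument gives
$$t\lambda(\bar c_{t+1})=\sum_{s\le t}f(\pi_{t+1};c_s)\ge(t-1)\lambda(\bar c_t)+f(\pi_{t+1};c_t).$$
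Lemma 7 gives $f(\pi_t;c_t)\le f(\pi_{t+1};c_t)+2L\|\pi_{t+1}-\pi_t\|_1$. Summing yields $\overline R_T\le2nL\sqrt{T_1}+2LV_T$. ∎

### 5.3 Regret in the reactive setting

The cost of steering involves no mixing time.

**Lemma 11.** *Algorithm 1 satisfies $R_T\le\overline R_T+4LH(1+V_T)$.*

**Proof.** We have $\mathbb E\ell_t=f(\omega_t;c_t)$. By Lemma 7, $R_T\le\overline R_T+2L\sum_t\|\omega_t-\pi_t\|_1$. The first block of $H$ rounds contributes at most $2H$ to the sum.

Suppose $t$ lies in a block starting at $s>1$. Steering removes mass $\varepsilon$ from the law of a stationary walk and then adds mass $\varepsilon$. Hence $\|\omega_t-\pi_s\|_1\le2\varepsilon\le\|\pi_s-\pi_{s-H}\|_1$, and so
$$\|\omega_t-\pi_t\|_1\le\sum_{j=s-H}^{t-1}\|\pi_{j+1}-\pi_j\|_1.$$
Each increment is counted for at most $2H$ values of $t$. ∎

Lemmas 10 and 11 show that, whenever $a\ge\eta K$,
$$R_T\le O\Big(n^2H(1+B)\,a\log\big(1+\sqrt T/a\big)\Big).$$
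Theorem 1(b) now follows from Lemma 5(b), and the regret bound in Theorem 4(a) follows from Lemma 5(a).

## 6 Discussion

Logarithmic steady-state regret is attainable in every LMDP satisfying Assumption 1. However, an improvement on $\sqrt T$ by more than logarithmic factors requires a horizon of about $e^{2\Gamma\eta}$. On a grid, this is exponential in the product of $\eta$ and the side length.

Exp-concavity, the standard route to logarithmic regret (Hazan et al., 2007), does separate the easy graphs from the hard ones, provided it is asked of the reduced loss $F$. Asking it of $f$ is too strong. When $P$ has full support, $f$ is not exp-concave, yet the coefficient of $\log T$ is linear in $\eta$.

Three questions remain open here. For $\Gamma>0$, our bounds identify the exponent exactly but differ by a factor of order $\eta$. We have not optimized the dependence of $C$ on $P$. Finally, we prove no upper bound on the trajectory regret $R'_T$, where periodic comparators bring additional difficulties.

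## Appendix A. Exp-concavity in LMDPs

### A.1 A tangent inequality

**Lemma 12.** *Let $\pi\in\mathcal S$ be positive on $E$, with $K(Q_\pi)\le\kappa$ for some $\kappa\ge1$. Let $\beta=1/(C\eta\kappa^2)$ with $C$ large enough. Then, for all $\pi'\in\mathcal S$ and $c\in\mathcal C$,*
$$e^{-\beta f(\pi';c)}\le e^{-\beta f(\pi;c)}\big(1-\beta\langle\nabla f(\pi;c),\pi'-\pi\rangle\big).$$

**Proof.** Write $Q=Q_\pi$, $Q'=Q_{\pi'}$ and $d=f(\pi';c)-f(\pi;c)$, so that $|d|\le1+B$. Let $\ell(x)\in[0,1+B]$ be the one-step cost of $Q$ at $x$. Since $Q$ is irreducible, the equation $h-Qh=\ell-f(\pi;c)$ has a solution. We may take $0\le h\le\kappa(1+B)$. By stationarity of $\pi'$,
$$d=\sum_x\mu_{\pi'}(x)\big[\Psi_x(Q'(\cdot|x))-\Psi_x(Q(\cdot|x))\big],\qquad\Psi_x(q)=\tfrac1\eta D(q\|P(\cdot|x))+\langle q,h\rangle.$$
The map $s\mapsto s^2\log s^2$ is Lipschitz on $[0,1]$. Hence $|\Psi_x(q')-\Psi_x(q)|\le C\kappa\|\sqrt{q'}-\sqrt q\|_2$. Using $\|\sqrt{q'}-\sqrt q\|_2^2\le D(q'\|q)$ and Jensen's inequality, we get $d^2\le C\kappa^2\mathcal D(\pi'\|Q)$.

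Our choice of $\beta$ thus ensures $|\beta d|\le1$ and $\beta d^2\le\mathcal D(\pi'\|Q)/\eta$. Therefore
$$e^{-\beta d}\le1-\beta d+\beta^2d^2\le1-\beta\big(d-\tfrac1\eta\mathcal D(\pi'\|Q)\big),$$
and (4) finishes the proof. ∎

### A.2 The proof of Theorem 3

**2 implies 1.** Let $x,y$ lie on critical cycles $Z,Z'$. If the cycles meet, together they form a closed walk of zero excess through $x$ and $y$. Otherwise, splice them. The new cycles have nonnegative excesses that sum to zero, so all are critical. One of them meets both $Z$ and $Z'$, and these three cycles form a closed walk of zero excess. In both cases $d_c(x,y)+d_c(y,x)=0$.

**1 implies 3.** For $b\in\mathbb R^{\mathcal X}$, the policy $Q^*_b$ depends only on $\eta b$ modulo constants. Modulo constants, any such vector equals $\eta'c'$ with $\eta'\ge1$ and $c'\in\mathcal C$. So Lemma 5(b) with $\Gamma=0$ gives $K(Q_b^*)\le C$ for all $b$.

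Let $\mu$ lie in the relative interior of the domain of $F$, and let $-b$ be a subgradient of $F(\cdot;0)$ at $\mu$. Then $\mu$ minimizes $F(\cdot;b)$. Hence $\mu$ is the marginal of $\pi=\pi^*_b$, and $F(\mu;c)=f(\pi;c)$. By (1),
$$\langle\nabla f(\pi;c),\pi'-\pi\rangle=\langle c-b,\mu_{\pi'}-\mu\rangle\qquad\text{for all }\pi'\in\mathcal S.$$
Lemma 12 now gives an affine majorant of $e^{-\beta F(\cdot;c)}$ that touches it at $\mu$, with $\beta=1/(C\eta)$ independent of $\mu$. This proves concavity on the relative interior. It extends to the boundary because a closed convex function is continuous along segments in its domain.

**If 2 fails, so do 1 and 3.** Suppose $Z,Z'$ cannot be spliced, and call an edge between them *crossing*. Consider permutations of $Z\cup Z'$ that move each state along an edge. Such permutations exist, and none uses a crossing edge. By linear programming duality for the assignment problem, there are functions $u,u'$ on $Z\cup Z'$ with
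$$u(x)+u'(y)\ge\mathbf 1\{(x,y)\text{ is crossing}\}\ \text{ on edges inside }Z\cup Z',\qquad\sum_{x\in Z\cup Z'}\big(u(x)+u'(x)\big)=0.$$
Let $b=u+u'$ on $Z\cup Z'$, and let $b$ be a large constant elsewhere. Every cycle has nonnegative total $b$-cost, and this cost is positive if the cycle leaves $Z\cup Z'$ or uses a crossing edge. The costs of $Z$ and $Z'$ sum to zero, so both vanish. Thus $Z$ and $Z'$ are critical, while every closed walk meeting both has positive excess. Shifting and scaling $b$ into $\mathcal C$ shows that $\Gamma>0$.

Next, let $\pi\in\mathcal S$ have as its marginal a mixture of the uniform distributions on $Z$ and $Z'$. Then
$$0=\langle\mu_\pi,b\rangle=\sum_{x,y}\pi(x,y)\big(u(x)+u'(y)\big),$$
so $\pi$ puts no mass on crossing edges. It splits into two stationary parts on disjoint sets of states. The loss $f$ is additive and homogeneous in these parts, so $F(\cdot;c)$ is affine on the segment of mixtures. It is nonconstant there unless $c$ lies in one particular hyperplane. A nonconstant affine function is not exp-concave, so 3 fails. ∎

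### A.3 The exp-concavity claims of Theorem 4

Suppose there are no two disjoint cycles. By Lemmas 5(a) and 12, with one value of $\beta$, the function $e^{-\beta f(\cdot;c)}$ has a touching affine majorant at every positive $\pi\in\mathcal S$. These points form a dense convex subset of $\mathcal S$, and $f$ is continuous. So $f(\cdot;c)$ is exp-concave.

Suppose instead that two cycles are disjoint. Along the segment between their uniform transition measures, $Q_\pi$ does not change on the support of $\mu_\pi$. So $f(\cdot;c)$ is affine there, and it is nonconstant for all $c$ outside a hyperplane. ∎

## Appendix B. Technical proofs

### B.1 The proof of Lemma 5

Let $\|h-Qh\|_\infty\le1$. Let $x^+$ maximize $h$ and let $x^-$ minimize it.

(a) Every state $x$ has a successor $y$ with $h(y)\ge h(x)-1$. Follow such successors from $x^+$ until a state repeats. This gives a cycle on which $h\ge\max h-n$. In the same way, there is a cycle on which $h\le\min h+n$. The two cycles share a state, so $\|h\|_s\le2n$.

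(b) Let $Q=Q_c^*$ with $c\in\mathcal C$. The function $\bar h=\max h-h$ is nonnegative and satisfies $(Q^j\bar h)(x^+)\le j$. So if a walk of length $j$ from $x^+$ to $z$ has probability $q$, then $\max h-h(z)\le j/q$. The symmetric statement holds for $x^-$. It therefore suffices to find a state $z$ that is reached from both $x^+$ and $x^-$ by walks of length at most $2n$ and probability at least $e^{-\Gamma\eta}/C$.

Along a closed walk, the value terms in (1) cancel. By (5), a closed walk of length $j$ and excess $\xi$ has probability in
$$\big[e^{-jB-\eta\xi},\ e^{jB-\eta\xi}\big].\tag{10}$$
From $x^+$, follow most likely transitions until a state $x$ repeats, closing a cycle $Z$. Both $Z$ and the path from $x^+$ to $x$ have probability at least $n^{-n}$. Obtain $y$ and $Z'$ from $x^-$ in the same way. By (10), both cycles have excess at most $n(B+\log n)/\eta$.

The costs in $\mathcal C$ for which $Z$ and $Z'$ are both critical form a polytope containing $0$. It is defined by comparisons of cycle means, and $c$ violates each comparison by at most $C/\eta$. We use Hoffman's (1952) bound: for a fixed feasible system of linear inequalities, the distance from any point to the solution set is at most a constant times its largest violation. There are finitely many pairs of cycles, so the polytope contains some $c'$ with $\|c-c'\|_\infty\le C/\eta$. The map $c\mapsto d_c(x,y)$ is $2n$-Lipschitz, and therefore
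$$d_c(x,y)+d_c(y,x)\le2\Gamma+C/\eta.$$
The two minimizing paths form a closed walk of length at most $2n$. By (10), the product of their probabilities is at least $e^{-2\Gamma\eta}/C$. One of them thus has probability at least $e^{-\Gamma\eta}/C$. Its endpoint is the required state $z$. ∎

### B.2 The proof of Lemma 6

For $\phi\in\mathbb R^E$, let $\Lambda(\phi)$ be the logarithm of the Perron root of $P(y|x)e^{\phi(x,y)}$. This root is simple, so it and its normalized right eigenvector are smooth in $\phi$. Fix $c\in\mathcal C$ and a direction $\xi$ with $\|\xi\|_\infty\le1$. Let $\phi_s(x,y)=-\eta c(x)+s\xi(x,y)$, with eigenvector $e^{u_s}$. For every $x$,
$$\sum_yP(y|x)\exp\big(\phi_s(x,y)-\Lambda(\phi_s)+u_s(y)-u_s(x)\big)=1.$$
Let primes denote derivatives at $s=0$. Put $h=u'$ and $\tilde\xi=\xi-\Lambda'$, and let $(X,Y)\sim\pi^*_c$.

Differentiating once gives $h(X)=\mathbb E[\tilde\xi(X,Y)+h(Y)\mid X]$. Taking expectations shows that $\Lambda'=\langle\pi_c^*,\xi\rangle$, so $\nabla\Lambda(-\eta c)=\pi^*_c$. It also follows that $\|h-Q_c^*h\|_\infty\le2$, and hence $\|h\|_s\le2K$. Differentiating twice and averaging gives
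$$\Lambda''=\mathbb E\big(\tilde\xi+h(Y)-h(X)\big)^2=\mathbb E\tilde\xi^2+2\,\mathbb E\big[\tilde\xi\,h(Y)\big]\le1+2K\le3K.$$
Here we used that $\tilde\xi$ has mean zero and variance at most one.

The Hessian is positive semidefinite. By Cauchy–Schwarz, the bound $3K$ therefore also holds for mixed derivatives in any two directions of sup norm at most one. Integrating along the segment from $-\eta c$ to $-\eta c'$ proves the lemma. ∎

### B.3 The proof of Lemma 7

The first term on the right of (4) is at most $L\|\omega-\pi\|_1$. For the second, write $\omega=\omega_1+\omega_2$ with $\omega_1=\min\{\omega,\pi\}$. Then $\omega_2$ has mass $\varepsilon=\|\omega-\pi\|_1/2$. The log-sum inequality gives
$$\mathcal D(\omega\|Q_\pi)\le\mathcal D(\omega_1\|Q_\pi)+\mathcal D(\omega_2\|Q_\pi).$$
Since $Q_\pi\ge e^{-\eta L}$ on $E$, the last term is at most $\varepsilon\eta L$. Since $\omega_1\le\pi$,
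$$\mathcal D(\omega_1\|Q_\pi)\le\sum_x\mu_{\omega_1}(x)\log\frac{\mu_\pi(x)}{\mu_{\omega_1}(x)}\le\sum_x\big(\mu_\pi(x)-\mu_{\omega_1}(x)\big)=\varepsilon.$$
So the second term in (4) is at most $\varepsilon(L+1)\le L\|\omega-\pi\|_1$. ∎

### B.4 The proof of Lemma 8

**(a)** Since $G$ is aperiodic and $n\ge2$, not all cycles have length $n$. Some cycle therefore misses a state $x$. Let $c^\theta$ equal $\theta$ at $x$ and $1/2$ elsewhere, so that $\varphi(1/2)=1/2$. Apply (5) with a cycle that avoids $x$ and with a cycle through $x$. This gives
$$\varphi(\tfrac12+w)\le\tfrac12+\tfrac B\eta,\qquad\varphi(\tfrac12-w)\le\tfrac12-\tfrac wn+\tfrac B\eta.$$
For $w=4L/\eta$, we get $J(1/2,w)\ge w/(2n)$.

**(b)** We isolate two critical regions separated by the barrier, balance them exactly, and show that they interact only at order $e^{-\Gamma\eta}$.

*Step 1: the two regions.* Let $c^\circ$, $x$ and $y$ attain the maximum that defines $\Gamma$. For each edge, set
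$$\hat c(z,z')=c^\circ(z)-\lambda_0(c^\circ)+d_{c^\circ}(z',x)-d_{c^\circ}(z,x)\ge0.$$
The sum of $\hat c$ along a closed walk equals its excess. Consider the graph of edges with $\hat c=0$, and call a strongly connected component a *class* if it contains a cycle. The states $x$ and $y$ lie in classes $U$ and $U'$, which are distinct because $\Gamma>0$. For a class $W$, let $\varrho_W$ be the Perron root of $P(z'|z)\mathbf 1\{\hat c(z,z')=0\}$ restricted to $W$. Its row sums show that $\varrho_W\in[e^{-B},1]$.

Let $k=4B+4$ and $\alpha=k/\eta$. Let $g_\theta$ equal $\theta$ on $U$, $1-\theta$ on $U'$, and $1$ elsewhere. Define the substochastic matrix
$$M_\theta(z,z')=P(z'|z)\exp\big(-(\eta-k)\hat c(z,z')-kg_\theta(z)\big).$$
Up to a scalar factor and a diagonal similarity, this is $e^{-\eta c^\theta(z)}P(z'|z)$. More precisely,
$$\psi(\theta):=\log r(M_\theta)=(\eta-k)\lambda_0(c^\circ)-\eta\varphi(\theta).\tag{11}$$

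*Step 2: balancing.* As $\eta\to\infty$, the matrix $M_\theta$ converges, uniformly in $\theta$, to a block triangular matrix whose nonzero diagonal blocks are the classes. The blocks $U$ and $U'$ have Perron roots $\varrho_Ue^{-k\theta}$ and $\varrho_{U'}e^{-k(1-\theta)}$. All other blocks have spectral radius at most $e^{-k}$. The two roots agree at
$$\theta_*=\frac12+\frac1{2k}\log\frac{\varrho_U}{\varrho_{U'}}\in\Big(\frac38,\frac58\Big),$$
where their common value is $r_*\ge e^{-B-k/2}>e^{-k}$.

Let $M_\theta^{-y}$ be $M_\theta$ with row and column $y$ deleted, and define $M_\theta^{-x}$ likewise. Deleting a state from an irreducible nonnegative block strictly lowers its spectral radius. So, for $\theta$ near $\theta_*$, the limit of $M_\theta^{-y}$ has spectral radius $\varrho_Ue^{-k\theta}$, and this is an algebraically simple eigenvalue. The same holds for $M_\theta^{-x}$ with $\varrho_{U'}e^{-k(1-\theta)}$.

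Put $\psi_1(\theta)=\log r(M_\theta^{-y})$ and $\psi_2(\theta)=\log r(M_\theta^{-x})$. Both are at most $\psi$. Both are convex, because a nonnegative matrix whose nonzero entries are log-convex in $\theta$ has a log-convex spectral radius (Kingman, 1961). Near $\theta_*$, they converge to affine functions with slopes $-k$ and $k$ that cross at $\theta_*$.

For large $\eta$, there is therefore a point $\theta_0$, tending to $\theta_*$, at which $\psi_1$ and $\psi_2$ take a common value $\log r_0$. By convexity, their difference quotients converge uniformly to $-k$ and $k$ on a smaller neighborhood of $\theta_*$. So there is a fixed $w_0>0$ such that, for large $\eta$ and all $0<w\le w_0$,
$$\psi(\theta_0-w)\ge\psi_1(\theta_0-w)\ge\log r_0+\tfrac{kw}2,\qquad\psi(\theta_0+w)\ge\psi_2(\theta_0+w)\ge\log r_0+\tfrac{kw}2.\tag{12}$$

*Step 3: the interaction.* Let $r=r(M_{\theta_0})$. Both $r$ and $r_0$ tend to $r_*$. The matrix $rI-M_{\theta_0}$ is singular, so its adjugate $N$ has rank at most one. In particular,
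$$N_{xx}N_{yy}=N_{xy}N_{yx}.$$
The entry $N_{yy}$ is the characteristic polynomial of $M_{\theta_0}^{-y}$ evaluated at $r$. This polynomial vanishes at $r_0$, and it converges to a polynomial with a simple root at $r_*$. Hence $|N_{yy}|\ge(r-r_0)/C$ for large $\eta$. The same bound holds for $N_{xx}$.

In the permutation expansion of $N_{xy}$, each term contains the entries of $M_{\theta_0}$ along a simple path from $x$ to $y$. Its other factors lie in $[-1,1]$. The same is true of $N_{yx}$, with a path from $y$ to $x$. Any two such paths form a closed walk of excess at least $2\Gamma$, so
$$|N_{xy}N_{yx}|\le(n!)^2e^{-2\Gamma(\eta-k)}.$$
It follows that $r-r_0\le Ce^{-\Gamma\eta}$. Thus $\psi(\theta_0)\le\log r_0+C_1e^{-\Gamma\eta}$ for some constant $C_1\ge1$. Take $w=C_1e^{-\Gamma\eta}$. By (11), (12) and $k\ge4$,
$$\eta J(\theta_0,w)=\psi(\theta_0-w)+\psi(\theta_0+w)-2\psi(\theta_0)\ge kw-2w\ge kw/2.$$
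This is the required kink.

**(c)** Let $Z,Z'$ be disjoint cycles, and let $p\le1/(96n)$. At each of their states, give probability $p$ to every outgoing edge other than the cycle edge, and give the rest to the cycle edge. At all other states, use the uniform distribution on the outgoing edges. Some edge leaves $Z$, so $p^*=p$.

Let $c^\theta$ equal $\theta$ on $Z$, $1-\theta$ on $Z'$, and $1/2$ elsewhere. Then $\varphi(1/2)=1/2$. Following the cheaper cycle gives
$$\varphi(\tfrac12\pm w)\le\tfrac12-w-\log(1-np)\le\tfrac12-w+2np.$$
For $w=4np$, we obtain $J(1/2,w)\ge w$. ∎
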